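# Optimal Routing and LP Gaps for Convex Piecewise Linear Unsplittable Flows with Unit Demands in Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the optimal cost of the convex piecewise linear unsplittable multicommodity flow problem on large random networks. The network is a random regular digraph with $n$ nodes and fixed degree $r$. All arcs have the same cost function, with integer breakpoints and no hard capacity. There are $\lambda n/\log n$ commodities, with unit demands and independent uniform terminals. We show that the optimal cost, divided by $n$, converges to the value of an explicit minimization problem with an entropy constraint. For every $\varepsilon>0$, we give a polynomial-time online algorithm that comes within $\varepsilon n$ of the optimum with high probability. Finally, we find the limit of the linear programming bound of the strong model of Fortz, Gouveia and Joyce-Moniz. If this limit is positive and the cost function is not linear, the relative gap converges to a positive constant. At a fixed mean load, this constant is $O(1/\log r)$.

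*Keywords:* Networks, Unsplittable flows, Integer programming, Random graphs, Probabilistic analysis

## 1. Introduction

In this paper, we ask what a large typical instance of the convex piecewise linear unsplittable multicommodity flow (PUMF) problem costs, and whether that cost can be attained efficiently. Fortz, Gouveia and Joyce-Moniz [1] showed that the problem is $\mathcal{NP}$-hard. They proposed a Strong Model (SM), whose linear programming (LP) relaxation had no gap on 93% of their random instances. As a possible explanation, they pointed to the finding of [2] that optimal splittable routings in large networks are nearly single-path. We settle these questions for a basic family of random instances. In this family, size alone does not close the LP gap. Nevertheless, a polynomial-time algorithm comes arbitrarily close to the optimum, even though it routes each commodity on arrival.

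We first describe the instances. Fix an integer $r\ge2$. Each of $n$ nodes has $r$ numbered tails and $r$ numbered heads. The arcs of $G=(V,A)$ are given by a uniformly random bijection from the tails to the heads. Since $G$ is simple with probability bounded away from zero, our results also hold for a uniformly random simple $r$-regular digraph. Fix $\lambda>0$, and consider $K=\lfloor\lambda n/\log n\rfloor$ commodities with unit demands. All their origins $o_k$ and destinations $d_k$ are independent and uniform in $V$. On this scale, the mean load of an arc is of constant order.

Every arc has the same continuous, convex, nondecreasing cost function $g$ on $[0,\infty)$. It has finitely many linear segments, with slopes $c^j$ and breakpoints $b^j$, and the last segment is unbounded. We assume that $g(0)=0$, that $g$ is not identically zero, and that the finite breakpoints are integers. A load vector $l$ has $\operatorname{cost}(l)=\sum_a g(l_a)$. We write OPT for the least cost of routing each commodity on one path, and LP for the value of the relaxation of SM. Logarithms are natural, $H$ is Shannon entropy, and "w.h.p." means with probability tending to 1 as $n\to\infty$.

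The limit is expressed through the loads around one node. Let $\nu$ be a finitely supported law of a pair $(x,y)\in\mathbb N^r\times\mathbb N^r$, where $\mathbb N$ includes 0. We call $\nu$ *admissible* if the coordinate sums $|x|$ and $|y|$ are always equal, and a uniformly chosen coordinate of $x$ has the same law $p$ as one of $y$. Define

$$C(\nu)=r\sum_j p(j)g(j),\qquad S(\nu)=H(\nu)-rH(p)+\mathbb E\log\frac{|y|!}{y_1!\cdots y_r!},\tag{1}$$

$$\gamma(\lambda)=\inf\{C(\nu):\ \nu\text{ admissible},\ S(\nu)\ge\lambda\}.\tag{2}$$

The infimum is finite, since $S$ is unbounded on point masses. For the instances above, we prove that

$$\frac{\mathrm{OPT}}n\to\gamma(\lambda),\qquad \frac{\mathrm{LP}}n\to r\,g\!\left(\frac{\lambda}{r\log r}\right)$$

in probability. We also prove that cost $(\gamma(\lambda)+\varepsilon)n$ is attained w.h.p. by an online polynomial-time algorithm.

The constraint in (2) has a simple meaning. A path needs $\log n$ nats of freedom to select its destination, so the commodities need $\lambda n$ in total. Loads distributed as $\nu$ offer $S(\nu)n$. The difficulty is the converse. The entropy belongs to the routing as a whole, and it includes the freedom of choosing the loads. Yet it must be converted into $K$ paths with prescribed ends. Our algorithm uncovers a random system of paths one arc at a time, keeps the remaining loads undecided, and spends $\log n$ nats on each commodity.

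Three lines of work are close to ours. In the worst case, Makarychev and Sviridenko [3] round an arc-by-arc convexification within the factor $\sup_t\mathbb E g(tP)/g(t)$, where $P$ is Poisson with mean 1. On random graphs and expanders, the number of pairs that can be joined by disjoint paths was determined up to a constant factor in [4, 5, 6]. Finally, routing with convex costs on random graphs has been studied with the non-rigorous cavity and replica methods [7, 8], and the scale $n/\log n$ was observed numerically for disjoint paths in [9]. We know of no earlier proof of a limit for the optimal convex cost, or of an algorithm that approaches it.

Several of our tools have earlier sources. Counting switch settings goes back to Shannon [10]. The role of $\log n$ nats, and the exposure of two independent walks, appear in the work of Bordenave, Caputo and Salez [11] on mixing times. Log-concave messages were used in [12], and correlation decay as an algorithmic tool in [13]. Our rule for ending a path is that of Tunstall codes [14].

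In Section 2, we collect properties of the network. In Section 3, we prove the lower bound. Section 4 introduces an auxiliary random model, which is used in Section 5 to build the algorithm. In Section 6, we compare the optimum with the LP bound. Section 7 concludes.

## 2. Network properties

In this section, we record two standard consequences of randomness and expansion. Balls are taken ignoring the directions of the arcs, whereas $\operatorname{dist}$ is the directed distance. A node is *tree-like* if its ball of radius $\sqrt{\log n}$ has no cycle.

**Lemma 1.** *There is $h=h(r)>0$ such that w.h.p. (i) every set $U$ of at most $n/2$ nodes has at least $h|U|$ leaving arcs and as many entering arcs, and (ii) all but $\sqrt n$ nodes are tree-like.*

*Proof.* By regularity, the numbers of leaving and entering arcs agree. A given $k$-set has exactly $j$ leaving arcs with probability $\binom{rk}{j}\binom{rn-rk}{j}/\binom{rn}{rk}$. Since $\binom{rn}{rk}\ge\binom nk^2$, some $k$-set violates (i) with probability at most $[(er/h)^{2h}(k/n)^{1-h}]^k$. For small $h$, the sum over $k\le n/2$ is $o(1)$. For (ii), a ball has $n^{o(1)}$ nodes, so it contains a cycle with probability $n^{-1+o(1)}$. Markov's inequality applies. $\square$

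The next lemma follows the classical route from expansion to concentration and transportation [15, 16].

**Lemma 2.** *Suppose that (i) holds. There are $C_0,\kappa>0$, depending only on $r$, with the following properties.*

*(a) For nonempty $U$, at most $C_0n^2|U|^{-1}e^{-\kappa t}$ nodes $v$ have $\operatorname{dist}(v,U)\ge t$. Hence the diameter is $O(\log n)$, and $\|\operatorname{dist}(\cdot,U)\|_2=O(\sqrt n\log(2n/|U|))$.*

*(b) Any random node $z$ can be coupled with a uniform node $z'$ so that $\mathbb E\operatorname{dist}(z,z')\le C_0(1+\log n-H(z))$. The same holds for $\operatorname{dist}(z',z)$.*

*Proof.* Let $\phi$ have median 0 and satisfy $\phi_v-\phi_u\le1$ on every arc $(u,v)$. For $t>0$, the in-neighbours of $\{\phi\ge t\}$ lie in $\{\phi\ge t-1\}$, so the latter set is at least $1+h/r$ times as large. The lower tail is symmetric. Thus $\sum_ve^{\kappa|\phi_v|}\le C_1n$ for suitable constants.

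For (a), take $\phi=t_0-\operatorname{dist}(\cdot,U)$, where $t_0$ is the median distance. Then $|U|e^{\kappa t_0}\le C_1n$, and at most $C_1ne^{-\kappa(t-t_0)}$ nodes are at distance $t$ or more.

For (b), LP duality expresses the cost of the best coupling as the maximum of $\mathbb E\phi_{z'}-\mathbb E\phi_z$ over such $\phi$. The entropy inequality gives $\kappa\,\mathbb E|\phi_z|\le\log n-H(z)+\log C_1$, and likewise for $z'$. $\square$

We will repeatedly use two facts. Adding walks of total length $t$ to a routing raises its cost by $O(t)$. Shortening walks to paths does not raise the cost.

## 3. Lower bound

In this section, we show that $\gamma(\lambda)$ cannot be beaten. For $l\in\mathbb N^A$, let

$$W(l)=\frac{\prod_v l(\delta^+(v))!}{\prod_a l_a!}.$$

This is the number of ways to list, at every node, the outgoing arcs in some order, with $a$ listed $l_a$ times. The *type* of an integer circulation $l$ is the empirical law, over the nodes, of the loads on the heads and on the tails. It is an admissible law $\nu$, and $\operatorname{cost}(l)=nC(\nu)$.

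**Lemma 3.** *If $\nu$ is admissible, $n\nu$ is integer, and the support has $\sigma$ points, then*

$$\mathbb E\sum_{l\text{ of type }\nu}W(l)=\exp\big(nS(\nu)+O(\sigma\log n)\big).$$

*Proof.* There are $n!/\prod_{x,y}(n\nu(x,y))!$ ways to assign pairs $(x,y)$ to the nodes. Each assignment defines a circulation with probability $\prod_j(rnp(j))!/(rn)!$. The claim follows from Stirling's formula. $\square$

**Theorem 4.** *For every $\varepsilon>0$, w.h.p. $\mathrm{OPT}\ge(\gamma(\lambda)-\varepsilon)n$.*

*Proof.* Let $0\le c<c'<\gamma(\lambda)$ and $\lambda'>\lambda$. We show that w.h.p. $K'=\lfloor\lambda'n/\log n\rfloor$ random commodities cannot be routed at cost $cn$. This suffices, since the $K'-K$ extra commodities can be routed at cost $O((\lambda'-\lambda)n)$.

W.h.p., the empirical laws of the origins and of the destinations have entropy $\log n-O(\log\log n)$, because their expected collision probabilities are $O(1/K')$. By Lemma 2(b) and the integrality of transportation problems, the destinations can be matched to the origins by walks of total length $o(n)$. A routing of cost at most $cn$ is therefore dominated by a circulation $l$ of cost at most $c'n$. As the last slope of $g$ is positive, $|l|=O(n)$.

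Fix $l$. A routing dominated by $l$ is determined by three items:

- its origins, with $n^{K'}$ choices;
- the lengths of its paths, with at most $\binom{|l|+K'}{K'}=e^{o(n)}$ choices;
- the order in which the paths, taken one after another, use the outgoing arcs of each node. After padding with the unused load, there are at most $W(l)$ choices.

There are $n^{2K'}$ equally likely lists of terminals. The probability of a routing of cost at most $cn$ is thus at most

$$o(1)+n^{-K'}e^{o(n)}\;\mathbb E\sum_{\operatorname{cost}(l)\le c'n}W(l),\tag{3}$$

where the sum is over circulations.

All but $O(n^{2r/(2r+1)})$ nodes have all their loads below $n^{1/(2r+1)}$. Hence each type in (3) has $O(n^{2r/(2r+1)})$ support points, and there are $e^{o(n)}$ types. Each has $S(\nu)<\lambda$, since $C(\nu)<\gamma(\lambda)$. By Lemma 3, (3) is at most $o(1)+e^{(\lambda-\lambda'+o(1))n}=o(1)$. $\square$

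## 4. An auxiliary model

In this section, we define a random system of paths whose probabilities can be computed locally. Fix a positive integer $L$, and parameters $\beta\ge0$ and $0<\eta<1$. A *configuration* on an $r$-regular digraph consists of:

- $l_a\le L$ labelled *units* on each arc $a$;
- $s_v\le rL$ labelled *sources* and $t_v\ge0$ labelled *sinks* at each node $v$;
- at each node, a bijection from the entering units and sources to the leaving units and sinks. It gives the *successor* of each entering unit or source.

Its weight is $\prod_a e^{-\beta g(l_a)}/l_a!\cdot\prod_v\eta^{s_v+t_v}/(s_v!\,t_v!)$. Let $\mathcal Z(\beta)\ge1$ be the total weight, and draw configurations in proportion to their weights. A node with entering load $i$ and leaving load $j$ contributes the factor

$$F(i,j)=\sum_{\substack{0\le s\le rL,\ t\ge0\\ i+s=j+t}}\frac{\eta^{s+t}(i+s)!}{s!\,t!}>0,\qquad 0\le i,j\le rL.$$

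The algorithm will condition on parts of a configuration. We therefore consider, more generally, laws on integer vectors with $0\le l_a\le L_a\le L$ that are proportional to

$$\prod_a\frac{w_a(l_a)}{l_a!}\ \prod_vF\big(\alpha_v+l(\delta^-(v)),\ \alpha'_v+l(\delta^+(v))\big).\tag{4}$$

Here $\alpha_v,\alpha_v'\in\mathbb N$ are such that the arguments of $F$ never exceed $rL$. Each $w_a$ is positive and log-concave, with consecutive ratios in $[1/D_0,D_0]$.

**Lemma 5.** *Suppose that the ball of radius $\varrho$ around $v$ is a tree. Under (4), fixing the loads outside this ball in two different ways changes the joint law of the loads at $v$ by $O(e^{-\kappa_1\varrho})$. Both $\kappa_1>0$ and the implied constant depend only on $r,L,\eta,D_0$.*

*Proof.* Log-concave sequences are understood to have no internal zeros. Call $u$ *ultra log-concave* if $j!\,u(j)$ is log-concave. Such a sequence is itself log-concave. Both classes are closed under convolution; for the second, this is Walkup's theorem [17].

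On a tree, the law at $v$ is given by the usual recursion. The *message* $\mu(j)$ from a node to an incident arc $a$ is obtained by fixing $l_a=j$, and summing the factor of the node times $\prod_bu_b(l_b)$ over the loads of its other arcs $b$. Here $u_b(j)=w_b(j)\mu_b(j)/j!$, where $\mu_b$ is the message from the other end of $b$. If the load of $b$ is fixed, $u_b$ is a point mass. Every message is positive, with ratios at most $\max F/\min F$.

Assume that $a$ enters the node; otherwise exchange the two sides below. Regard $s$ and $t$ as further summands with weights $\eta^j/j!$, and the offsets $\alpha,\alpha'$ as summands with point-mass weights. Let $R$ be the total of the entering summands other than $l_a$, and $T$ the total of the leaving ones. Let $B_1$ and $B_2$ be the respective convolutions of their weights.

If the $\mu_b$ are log-concave, all these weights are ultra log-concave. Then $B_1$ and $\tilde B_2(T)=T!\,B_2(T)$ are log-concave, and so is

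$$\mu(j)=\sum_TB_1(T-j)\tilde B_2(T).$$

By induction, all messages, normalized by $\mu(0)=1$, lie in a compact set of positive log-concave sequences.

Write $\mathbb E_j$ for expectation given $l_a=j$. The totals $R$ and $T$ have weights $B_1(R)\tilde B_2(R+j)$ and $B_1(T-j)\tilde B_2(T)$. By log-concavity, $R$ decreases and $T$ increases stochastically with $j$. For the same reason, each summand increases stochastically with the total of its own side. Each summand $X$ is thus stochastically monotone in $j$, and $T-R=j$ gives

$$\sum_X|\mathbb E_{j+1}X-\mathbb E_jX|=1.\tag{5}$$

Together, $s$ and $t$ contribute a positive amount to (5). Indeed, the law of $R$ or that of $T$ changes with $j$. Moreover, $\mathbb E[s\mid R]$ and $\mathbb E[t\mid T]$ are strictly increasing, because the conditional range of $s$ or $t$ changes whenever the corresponding total grows by one. For $s$, this uses that the arcs contribute at most $rL$ to that total. By compactness, the contribution is at least some $\kappa_1>0$.

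Define the distance between messages $\mu,\mu'$ as the largest absolute increment of $\log(\mu'/\mu)$. Suppose that the incoming messages $\mu_b,\mu_b'$ are at distance at most $D$, and interpolate geometrically between them. This stays in the compact set. Along the interpolation, the derivative of $\log(\mu(j+1)/\mu(j))$ is

$$\sum_b(\mathbb E_{j+1}-\mathbb E_j)\log\frac{\mu_b'(l_b)}{\mu_b(l_b)}.$$

By stochastic monotonicity and (5), its absolute value is at most $(1-\kappa_1)D$. Iterating this contraction from the boundary of the ball proves the lemma. $\square$

We now relate the model to (1). Call a sequence of digraphs *locally acyclic* if, for each fixed radius, all but $o(n)$ balls are trees.

**Lemma 6.** *There is a convex, continuously differentiable function $\Phi$ on $[0,\infty)$ such that $n^{-1}\log\mathcal Z(\beta)\to\Phi(\beta)$ along every locally acyclic sequence of $r$-regular digraphs. If $\nu$ is admissible and all its coordinates are at most $L$, then $\Phi(\beta)\ge S(\nu)-\beta C(\nu)$.*

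*Proof.* Give each unit an extra factor $\zeta\in(0,1]$. By Lemma 5, the average law of the load of an arc converges to a law that does not depend on the sequence. The convergence is uniform on compact sets of $(\beta,\zeta)$, and the limit is continuous.

The derivative of $n^{-1}\log\mathcal Z$ in $\log\zeta$ is the expected total load divided by $n$, so it converges. Also, $n^{-1}\log\mathcal Z=\log F(0,0)+O(\zeta)$, uniformly in $n$. Integrating in $\zeta$ gives the existence of $\Phi$. The derivative in $\beta$ is minus the expected cost divided by $n$. It converges locally uniformly to a continuous function, which is therefore $\Phi'$. Convexity passes to the limit.

For the inequality, we may assume by continuity that $\nu$ is rational, and take $n$ to be a multiple of its denominator. A circulation $l$ contributes at least $W(l)e^{-\beta\operatorname{cost}(l)}$ to $\mathcal Z(\beta)$. Bias the law of $G$ by its number of circulations of type $\nu$. Under the biased law, pairs $(x,y)$ are assigned to the nodes, and tails are joined to heads uniformly within each load class. Each class has linear size, so the expected number of cycles of any fixed length is bounded.

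Locally acyclic digraphs therefore account for a fraction $1-o(1)$ of the expectation in Lemma 3. Some such sequence has $\mathcal Z(\beta)\ge e^{n(S(\nu)-\beta C(\nu))-o(n)}$, and $\Phi$ does not depend on the sequence. $\square$

## 5. Routing algorithm

In this section, we attain the lower bound. Fix an admissible $\nu$ with $S(\nu)>\lambda$, a bound $L$ on its coordinates, and $0<\varepsilon<(S(\nu)-\lambda)/2$. We then choose a small $\theta>0$, then $\eta$, and then $\beta$. Constants in $O(\cdot)$ depend only on $r,g,\lambda,L$, whereas terms $o(\cdot)$ may depend on all parameters.

Configurations with more than $\theta^2n$ sources and sinks have total weight at most $\eta^{\theta^2n}e^{O(n)}$. We choose $\eta$ so that this is at most $e^{-n}$, whatever $\beta$ is.

The function $c_\beta=-\Phi'(\beta)$ is continuous, and it tends to 0 as $\beta\to\infty$ because $\Phi\ge0$. Hence there is $\beta>0$ with

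$$c_\beta\le C(\nu)+\varepsilon/2,\qquad \beta c_\beta\ge\beta C(\nu)-\varepsilon/2.\tag{6}$$

Indeed, take $c_\beta=C(\nu)+\varepsilon/2$ if possible, and otherwise take $\beta$ small.

### 5.1. Description

We begin by setting aside some of the randomness of $G$. Let $q=\lceil(\log\log n)^2\rceil$, and call the last $M=\lfloor n/\sqrt q\rfloor$ nodes *ports*. Draw a uniform permutation $\pi$ of the ports. Split each port $i$ into $r$ nodes, each keeping one head and the tail with the same number. Name the first of these *exit $i$*, and the second *entry $\pi(i)$*.

The resulting labelled digraph $G^\circ$ has the same law for every $\pi$, so it is independent of $\pi$. A walk in $G$ may pass from exit $i$ to entry $\pi(i)$ at no cost.

Suppressing the split nodes gives a digraph $G'$ on $n-M$ nodes. It is distributed as in Section 1, since the first-return map of a uniform permutation is uniform. Let $e_a$ be the number of split nodes on arc $a$ of $G'$. Let $Y_v\ge0$ be the maximum of $\sum_{a\in P}(e_a-1)$ over the paths $P$ of $G'$ starting at $v$.

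Put $\delta=M/n$. A path from $v$ with $t$ arcs and $t+j$ split nodes follows one of at most $r^t2^{2t+j}$ patterns, each of probability at most $\delta^{t+j}$. Thus $\mathbb P(Y_v\ge j)=O((2\delta)^j)$ for $j\ge1$. Also, $\sum_ae_a\le rM$, and the expected number of cycles made only of split nodes is $O(\delta)$. So w.h.p. there is no such cycle, $G$ and $G'$ satisfy Lemma 1, and

$$\|Y\|_2^2\le nq^{-1/4},\qquad\|e\|_2^2\le nq^{-1/4},\qquad\max_ae_a\le\log n.\tag{7}$$

The *gate* of an exit is the tail node of the arc of $G'$ that carries it. The *base* of an entry is the head node of the arc that carries it.

Now imagine a random configuration on $G'$, in which each unit is *marked* independently with probability $\theta$. We first reveal the number of marked units on each arc, one arc at a time. A *loose end* is a revealed unit whose successor is still unrevealed; it is located at the head of its arc. A *step* at $v$ takes one loose end at $v$ and reveals which of the following its successor is:

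- a new unit on a leaving arc $a$, in which case the walk *moves* along $a$;
- some marked unit;
- a sink.

The last two outcomes are *closings*, and the walk stays at $v$. There are at most $rL$ steps at each node, and at most as many closings in total as marks.

Let $l^0$ count the revealed units. Let $\alpha_v$ count the loose ends at $v$, and $\alpha_v'$ the marked units leaving $v$ whose predecessor is unrevealed. Summing over the labels of the revealed units and sinks replaces $l_a!$ and $t_v!$ by the factorials of the unrevealed numbers. Hence the unrevealed loads have law (4), with

$$L_a=L-l_a^0,\qquad w_a(j)=\zeta_a^{\,j}e^{-\beta g(l_a^0+j)}.$$

Here $\zeta_a=1-\theta$ once the marks of $a$ are revealed, and $\zeta_a=1$ before. The sequence $w_a$ is log-concave because $g$ is convex. Given these loads, the sources and unrevealed sinks are distributed as in the sum defining $F$, and the unrevealed parts of the bijections are uniform. The law of each outcome is thus determined by the law of the loads at one node.

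The algorithm never draws the configuration. It draws each outcome with the probability obtained by fixing to zero all unrevealed loads outside the ball of radius $\lceil\log\log\log n\rceil$. This probability is computed by enumeration. Since $F$ is positive, the possible outcomes do not depend on the loads outside the ball. Each has probability at least some $\kappa_0>0$, independent of $n$.

After the marks are drawn, commodity $k$ is handled in *round $k$*. Its first base is $o_k$. If $o_k$ is a port, we use instead a uniform node of $G'$, reached by a shortest path in $G$. The round consists of *legs*, each starting at a base and proceeding as follows.

1. Repeat $q$ times: follow a shortest path of $G'$ to the nearest node with a loose end, and make a step there.
2. Follow a shortest path of $G'$ to the nearest gate of an unused exit $i$.
3. Go through exit $i$ and entry $\pi(i)$ to the base of that entry.

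The shortest paths in items 1 and 2 are *connectors*, and may be empty. Ties are broken by fixed rules that do not look at $\pi$. At most $rLn/q\le M/2$ exits are ever used.

The round is *complete*, and stops at once, when the product of the probabilities of its outcomes is at most $1/n$. If the number of loose ends is ever at most $\theta^2n$, the process is *exhausted* and makes no further steps. Let $z_k$ be the node where round $k$ stops, and call its sequence of outcomes its *transcript*. Every possible transcript of a round has probability at least $\kappa_0/n$, so there are at most $n/\kappa_0$ of them.

It remains to use the destination. The algorithm lists the possible transcripts of round $k$. By solving a transportation problem, it couples the transcript with a uniform node $z'$ so as to minimize $\mathbb E\operatorname{dist}_G(z_k,z')$. It draws the transcript conditionally on $z'=d_k$, and appends a shortest path from $z_k$ to $d_k$.

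This takes polynomial time. Since $d_k$ is uniform and independent of the past, the transcripts have exactly the law described above.

### 5.2. Cost of the moves

We first show that the configuration contains enough entropy for all $K$ rounds.

**Lemma 7.** *For small enough $\theta$, w.h.p. the process is not exhausted, there are at most $2rL\theta n$ marks, and $\operatorname{cost}(l^0)\le(C(\nu)+\varepsilon)n$ at the end.*

*Proof.* Fix $G^\circ$ with the properties above, $\pi$, and the first bases of all rounds. Consider the *exact* process, which follows the same rules but reads its outcomes from an actual marked configuration.

By Lemma 5, the probabilities of an outcome in the two processes have ratio $1+o(1)$ at tree-like nodes. The ratio is bounded for the $O(\sqrt n)$ outcomes at other nodes. The probabilities of a whole history therefore have ratio $e^{o(n)}$. It suffices to show that the exact process fails with exponentially small probability.

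Put $\ell=\lceil\theta^{-3/2}\rceil$, and let $\mathcal E$ be the event that:

1. $\operatorname{cost}(l)\le(C(\nu)+\varepsilon)n$ and $\beta\operatorname{cost}(l)\ge(\beta C(\nu)-\varepsilon)n$;
2. there are at most $\theta^2n$ sources and sinks;
3. there are at most $2rL\theta n$ marks;
4. at most $\theta n$ units are the last of $\ell$ distinct consecutive unmarked units.

Each condition fails with exponentially small probability. For the first, apply Chernoff's bound at $\beta>0$, with Lemma 6 and (6). The second holds by the choice of $\eta$. For the last two, condition on the configuration and use the bounded differences inequality. In the fourth, the expected count is at most $rLne^{-\theta\ell}\le\theta n/2$, and each mark affects at most $\ell$ units.

It remains to bound the probability of exhaustion together with $\mathcal E$. Trace an unrevealed unit backwards at the time of exhaustion. It lies within $\ell$ units after a source or a loose end, or on a closed trail of fewer than $\ell$ units, or it is counted in condition 4. There are thus $O(\sqrt\theta)n$ unrevealed units. Consequently, there are $e^{O(\sqrt\theta\log(1/\theta))n}$ choices for the numbers of unrevealed units, sources and sinks on the arcs and nodes.

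Fix an exhausted history and one such choice. The label choices cancel against the factorials in the weights. There remain at most $2rL$ options for each unrevealed successor and for each closing. The probability of the history together with this choice is therefore at most

$$\mathcal Z(\beta)^{-1}e^{-\beta\operatorname{cost}(l)}(2rL)^{O(\sqrt\theta)n}\le\exp\big(-(S(\nu)-\varepsilon-O(\sqrt\theta))n\big),$$

by Lemma 6 and condition 1.

Under condition 3, there are $e^{O(\theta\log(1/\theta))n}$ patterns of marks. Each is followed by at most $(n/\kappa_0)^K=e^{(\lambda+o(1))n}$ sequences of transcripts. The required probability is at most

$$\exp\big((\lambda-S(\nu)+\varepsilon+O(\sqrt\theta\log(1/\theta)))\,n\big),$$

which is exponentially small for small $\theta$. $\square$

### 5.3. Cost of the connectors

**Lemma 8.** *W.h.p., the parts of the rounds other than the moves have total length $O(\sqrt\theta\log(1/\theta))n$ in $G$. Only $o(K)$ connectors have more than $q$ arcs in $G'$, and only $o(K)$ legs have a base that is not tree-like.*

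*Proof.* A nonempty connector to a loose end starts at a base or at a closing. Let $N_1(v)$ count the closings at $v$ and the legs with base $v$. By Lemma 7, (7) and the independence of the origins, w.h.p. $\|N_1\|_2^2=O(\theta n)$. Let $N_2(v)$ count the connectors from $v$ to gates. Then $N_2(v)\le2rL$, and $\|N_2\|_2^2=O(n/q)$.

Let $U_1$ be the set of nodes that have a loose end throughout the rounds. A loose end created by a move is followed at once by a step at the same node, unless the steps of the leg end there. There are only $o(n)$ legs, and more than $\theta^2n$ loose ends remain at the end. Hence $|U_1|\ge\theta^2n/(2rL)$.

Let $U_2$ be the set of gates of exits that are never used. By (7) and the Cauchy–Schwarz inequality, $|U_2|\ge(M/2)^2/(r\|e\|_2^2)\ge n/q$.

A connector of kind $i$ from $v$ has at most $\operatorname{dist}_{G'}(v,U_i)$ arcs. By Lemma 2(a), the total number of arcs is at most

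$$\sum_{i=1}^2\|N_i\|_2\,\|\operatorname{dist}_{G'}(\cdot,U_i)\|_2=O(\sqrt\theta\log(1/\theta))n.$$

A path from $v$ with $t$ arcs in $G'$ has at most $2t+Y_v$ arcs in $G$, and $\sum_v(N_1+N_2)(v)Y_v=o(n)$ by (7). The passages through ports have total length $O(\|e\|_2^2)=o(n)$. W.h.p. only $o(K)$ origins are ports, and they add $o(n)$.

Finally, Lemma 2(a) and the Cauchy–Schwarz inequality bound the number of connectors longer than $q$ by $O(n\sqrt q\,e^{-\kappa q/2})=o(K)$. At most $\|N_1\|_2\,n^{1/4}=o(K)$ legs have a base that is not tree-like. $\square$

### 5.4. Reaching the destinations

We now show that the entropy spent in a round survives in its last node. This is where the ports are needed.

**Lemma 9.** *W.h.p., $\sum_k\operatorname{dist}_G(z_k,d_k)=O(\theta^{1/4})n$.*

*Proof.* Call a round *good* if it is complete and all of the following hold:

- it has at most $J=\theta^{-1/4}\log n$ steps and at most $\sqrt\theta\log n$ closings;
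- its connectors have at most $q$ arcs;
- its bases are tree-like.

By Lemmas 7 and 8, w.h.p. only $O(\theta^{1/4})n/\log n$ rounds are not good. In a good round, each leg walks at most $3q^2$ arcs of $G'$ from its base to its last node, which is a gate or $z_k$.

Let $\chi_k$ be the probability that two independent copies of round $k$ are both good and stop at the same node, given $G^\circ$, $\pi$, the past, and the first base of the round. We bound its mean over $\pi$. For this, condition only on $G^\circ$, the marks, the earlier transcripts, the first bases, and the values of $\pi$ already used. The law of those transcripts involves no other value of $\pi$, so the rest of $\pi$ is uniform.

Run the two copies for at most $J$ steps each, exposing $\pi$ as needed. A *conflict* occurs if a newly exposed entry has its base within undirected distance $6q^2$ of the first base, or of the base of an entry exposed earlier in these runs. Each new entry is uniform among at least $M/3$ entries. By (7), only $n^{o(1)}$ of them cause a conflict. A conflict therefore has probability $n^{-1+o(1)}$.

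Suppose that there is no conflict, and that both copies are good and stop at the same node. Their last legs have bases within distance $6q^2$. So either both are first legs, or they start from the same entry. In the second case, the preceding legs use the same exit, and the argument repeats. The copies thus have the same bases and the same last nodes of legs. A directed walk in a tree is determined by its ends, so the copies follow the same walk.

Given this walk, a transcript is determined by its number of steps and by the positions and kinds of its closings. For good rounds, this leaves $n^{O(\sqrt\theta\log(1/\theta))}$ transcripts. Each is complete, and so has probability at most $1/n$. Hence

$$\mathbb E\chi_k\le n^{-1+\xi},\qquad\text{for some }0<\xi=O(\sqrt\theta\log(1/\theta)).$$

By Markov's inequality, w.h.p. $\chi_k\le n^{-1+2\xi}$ for all but $o(K)$ rounds.

Under the conditioning that defines $\chi_k$, let $a_k$ be the probability that round $k$ is good. Shannon entropy dominates collision entropy, so

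$$H(z_k)\ge a_kH(z_k\mid\text{good})\ge a_k\log(a_k^2/\chi_k)\ge a_k\log(1/\chi_k)-1.$$

By Lemma 2(b), for all but $o(K)$ rounds, the conditional mean of $\operatorname{dist}_G(z_k,d_k)$ is $O(1+(1-a_k+\xi)\log n)$. For the others it is $O(\log n)$.

Finally, apply Chebyshev's inequality to the two sums of martingale differences. W.h.p., $\sum_k(1-a_k)$ is within $o(K)$ of the number of rounds that are not good. Likewise, the sum of the distances is within $o(n)$ of the sum of their conditional means. The lemma follows. $\square$

We can now state the main result. Running times count arithmetic operations and random choices. The parameters $L,\theta,\eta,\beta$ are constants of the algorithm.

**Theorem 10.** *Fix $r\ge2$, $\lambda>0$ and $g$ as in Section 1, and consider the random unit-demand instances defined there. Then $\mathrm{OPT}/n\to\gamma(\lambda)$ in probability. Moreover, for every $\varepsilon>0$, there is a randomized polynomial-time algorithm that receives $G$, fixes the path of each commodity before seeing the next, and w.h.p. has cost at most $(\gamma(\lambda)+\varepsilon)n$.*

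*Proof.* Suppose first that $S(\nu)>\lambda$. The moves put load at most $l^0_a\le L$ on each arc $a$ of $G'$. Restoring the split nodes adds at most $rMg(L)=o(n)$ to their cost. By Lemmas 7–9, the total cost is w.h.p. at most $(C(\nu)+\varepsilon+O(\theta^{1/4}))n$.

In general, take $\nu$ with $S(\nu)\ge\lambda$ and $C(\nu)$ close to $\gamma(\lambda)$, and take $\lambda'<\lambda$. Apply the algorithm to the first $\lfloor\lambda'n/\log n\rfloor$ commodities. Route the others on shortest paths, at cost $O((\lambda-\lambda')n)$. All error terms can be made arbitrarily small multiples of $n$. Together with Theorem 4, this also proves the convergence. $\square$

## 6. Linear programming bounds

In this section, we compare the optimum with the bound of SM. With unit demands and integer breakpoints, this bound equals the optimal splittable cost, and no valid inequality on a single arc improves it. Indeed, the vector in $[0,1]^K$ of the flows on an arc is a convex combination of binary vectors whose sums are the integers adjacent to its own sum. Those integers lie on one segment of $g$.

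Put $m=\lambda/(r\log r)$.

**Theorem 11.** *For the instances of Section 1, $\mathrm{LP}/n\to r\,g(m)$ in probability.*

*Proof.* Fewer than $r^{t+1}$ nodes are within distance $t$ of an origin. So w.h.p. every splittable routing has total load at least $(1-o(1))K\log_rn$, and mean load at least $m-o(1)$. Jensen's inequality gives the lower bound.

For the converse, let $X_0,\dots,X_t$ be the simple random walk on $G$ from a uniform node, with $t=\lceil\log_rn+\sqrt{\log n}\rceil$ and transition matrix $P$. The walk is stationary. Expose two independent walks of $j\le t$ steps from $X_0$. Unless a new arc hits an exposed node, they end together only by making identical choices. By Markov's inequality, w.h.p.

$$\mathbb E[P^j(X_0,X_j)\mid G]\le(r^{-j}+n^{-1})\log^4n\qquad\text{for all }j\le t.\tag{8}$$

Fix such a $G$ that also satisfies Lemma 1. Then $H(X_t\mid X_0)\ge\log n-O(\log\log n)$. By Lemma 2(b), we can choose nodes $z_k$ so that the pairs $(o_k,z_k)$ are independent copies of $(X_0,X_t)$, and $\mathbb E\sum_k\operatorname{dist}(z_k,d_k)=o(n)$.

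Split commodity $k$ equally among the walks of length $t$ from $o_k$ to $z_k$, and continue to $d_k$ on a shortest path. The walks give each arc expected load $Kt/(rn)=m+o(1)$. The flow of a commodity on an arc at a given position of its walks is called a *term*.

The fraction of a commodity that passes through $X_j$ at position $j$ is

$$\frac{P^j(X_0,X_j)\,P^{t-j}(X_j,X_t)}{P^t(X_0,X_t)}.$$

With probability $1-o(1)$, the denominator is at least $1/(n\log n)$. By (8), for $\sqrt{\log n}\le j\le t-\sqrt{\log n}$, the fraction is then at most

$$(nr^{-t}+r^{-j}+r^{j-t}+n^{-1})\log^{11}n\le\log^{-2}n$$

with probability $1-o(1)$, uniformly in $j$.

Terms larger than $\log^{-2}n$ thus have total expected mass $o(Kt)=o(n)$. The other terms add up to $o(1)$ for each commodity and arc, so their sum on an arc has variance $o(1)$. Hence $\mathbb E\sum_a|l_a-m|=o(n)$, which gives the upper bound. $\square$

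When $g(m)>0$, the ratio $\mathrm{OPT}/\mathrm{LP}$ therefore converges to $\gamma(\lambda)/(r\,g(m))$. The last result describes this ratio. We write $\mathrm{KL}$ for relative entropy and $\operatorname{Poi}(m)$ for the Poisson law with mean $m$.

**Corollary 12.** *(a) If $g$ is not linear and $g(m)>0$, then $\gamma(\lambda)>r\,g(m)$.*

*(b) Fix $g$ and $m$, with $b^{j-1}\le m<b^j$. Let $D$ be the infimum of $\mathrm{KL}(p\,\|\operatorname{Poi}(m))$ over finitely supported laws $p$ with mean $m$ on the integers of $[b^{j-1},b^j]$. Then, for $\lambda=mr\log r$ and $r\to\infty$,*

$$\frac{\gamma(\lambda)}r\le g(m)+\frac{c^jD+o(1)}{\log r}.$$

*Proof.* (a) Let $\nu$ be admissible, with marginal $p$ of mean $m_p$. Let $Q_p$ be the law under which the $x_i$ are independent with law $p$, and $y$ is obtained by sending each of the $|x|$ units to an independent uniform tail. From (1),

$$S(\nu)=rm_p\log r-\mathrm{KL}(\nu\,\|\,Q_p).\tag{9}$$

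Thus $S(\nu)\ge\lambda$ implies $m_p\ge m$ and $C(\nu)\ge r\,g(m_p)\ge r\,g(m)$.

Suppose that $C(\nu)\to r\,g(m)$ along a sequence of feasible laws. As $g(m)>0$, we have $m_p\to m$, and the relative entropy in (9) tends to 0. Along a subsequence, $p$ converges to a law with mean $m'\le m$ and generating function $\psi$. By Pinsker's inequality, this law is also the law of a coordinate of $y$ under the corresponding $Q$. That is,

$$\psi(u)=\psi\big(1-(1-u)/r\big)^r.$$

Iterating gives $\psi(u)=e^{-m'(1-u)}$, so the limit is $\operatorname{Poi}(m')$.

Write $g(u)=\bar cu-f(u)$, where $\bar c$ is the last slope. The function $f$ is bounded, concave, nondecreasing, and not affine on $\mathbb N$. Then

$$\lim C(\nu)/r=\bar cm-\mathbb Ef(\operatorname{Poi}(m'))\ge\bar cm-\mathbb Ef(\operatorname{Poi}(m))>\bar cm-f(m)=g(m),$$

a contradiction.

(b) Take $p$ as in the statement, and $\varepsilon>0$. Mix $p$ with a point mass at an integer of the segment above $m$, to obtain a law $p'$ with mean

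$$m'=m+\frac{\mathrm{KL}(p\,\|\operatorname{Poi}(m))+\varepsilon}{\log r}.$$

Let the $x_i$ be independent with law $p'$, and let $y$ be a uniformly random permutation of $x$. This law $\nu$ is admissible, and

$$H(\nu)-rH(p')=H(y\mid x)=rH(p')-O(\log r).$$

By Jensen's inequality, $\mathbb E\log|y|!\ge rm'\log(rm'/e)$. Therefore

$$S(\nu)\ge r\big(m'\log r-\mathrm{KL}(p'\,\|\operatorname{Poi}(m'))\big)-O(\log r),$$

which is at least $\lambda$ for large $r$. Since $p'$ lies on one segment, $C(\nu)=r(g(m)+c^j(m'-m))$. $\square$

The constant $D$ is small when the segment extends many multiples of $\sqrt m$ on both sides of $m$. Large degrees and long segments thus favour a tight bound. This agrees with the experiments of [1], where the gaps were very small on mostly dense random networks and larger when the segments were refined. Those instances have unequal demands and capacities, however, and are not covered by our theorems.

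## 7. Summary and conclusions

In this work, we study the PUMF problem on random regular digraphs, with unit demands, uniform terminals and one convex cost function without hard capacities. We show that the optimal cost per node converges to (2), and that an online polynomial-time algorithm approaches it arbitrarily closely. The LP bound accounts for the length of the paths but not for the freedom that they need to reach their destinations. For a nonlinear cost with a positive LP limit, the resulting gap persists as the network grows, and no single-arc inequality removes it. At a fixed mean load, it vanishes as the degree grows.

The results are asymptotic, and we make no claim about the practical speed of the algorithm. We have no analogue of Lemma 5 for unequal demands or for non-convex costs. In both cases, the existence of a limit, and of an efficient algorithm that attains it, is left open.

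## References

[1] B. Fortz, L. Gouveia, M. Joyce-Moniz, Models for the piecewise linear unsplittable multicommodity flow problems, European Journal of Operational Research 261 (1) (2017) 30–42.

[2] X. Liu, S. Mohanraj, M. Pióro, D. Medhi, Multipath routing from a traffic engineering perspective: How beneficial is it?, in: IEEE ICNP, 2014, pp. 143–154.

[3] K. Makarychev, M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, Journal of the ACM 65 (6) (2018).

[4] A. Z. Broder, A. M. Frieze, S. Suen, E. Upfal, Optimal construction of edge-disjoint paths in random graphs, SIAM Journal on Computing 28 (2) (1998) 541–573.

[5] A. M. Frieze, L. Zhao, Optimal construction of edge-disjoint paths in random regular graphs, Combinatorics, Probability and Computing 9 (2000) 241–263.

[6] T. Bohman, A. M. Frieze, Arc-disjoint paths in expander digraphs, SIAM Journal on Computing 32 (2003) 326–344.

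[7] C. H. Yeung, D. Saad, Competition for shortest paths on sparse graphs, Physical Review Letters 108 (2012) 208701.

[8] C. H. Yeung, D. Saad, K. Y. M. Wong, From the physics of interacting polymers to optimizing routes on the London Underground, Proceedings of the National Academy of Sciences 110 (2013) 13717–13722.

[9] F. Altarelli, A. Braunstein, L. Dall'Asta, C. De Bacco, S. Franz, The edge-disjoint path problem on random graphs by message-passing, PLoS ONE 10 (12) (2015) e0145222.

[10] C. E. Shannon, Memory requirements in a telephone exchange, Bell System Technical Journal 29 (1950) 343–349.

[11] C. Bordenave, P. Caputo, J. Salez, Random walk on sparse random digraphs, Probability Theory and Related Fields 170 (2018) 933–960.

[12] M. Leconte, M. Lelarge, L. Massoulié, Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing, in: ACM-SIAM SODA, 2013.

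[13] D. Weitz, Counting independent sets up to the tree threshold, in: ACM STOC, 2006, pp. 140–149.

[14] B. P. Tunstall, Synthesis of noiseless compression codes, Ph.D. thesis, Georgia Institute of Technology, 1967.

[15] N. Alon, V. D. Milman, $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators, Journal of Combinatorial Theory B 38 (1985) 73–88.

[16] S. G. Bobkov, F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, Journal of Functional Analysis 163 (1999) 1–28.

[17] D. W. Walkup, Pólya sequences, binomial convolution and the union of random sets, Journal of Applied Probability 13 (1976) 76–85.
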